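# A DENSITY WAIST THEOREM IN GAUSSIAN SPACE AND THE COLLAPSE OF CONTINUOUS SPARSE ROUTING UNDER SMALL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous gates are a natural remedy for the abrupt expert switches of sparse Mixture-of-Experts (MoE) layers. We show that, at a fixed compute budget, they place a ceiling on what additional experts can robustly contribute. Let the state be standard Gaussian, and let a continuous gate activate at most $k$ experts everywhere. For every radius $t>0$, an adversarial perturbation of norm at most $t$ moves 99% of states onto a list of routes whose length depends only on $k$ and $t$. The bound is independent of the dimension, the number of experts, and the gate's modulus of continuity. If fixed routes have 1-Lipschitz predictive costs, the robust gain over the best fixed route is therefore bounded in terms of $k$ and $t$. Hard top-1 routing among $E$ experts can gain $(1-o(1))\sqrt{2\log E}$. The proof establishes a density version of Gromov's Gaussian waist inequality. It implies that, for $t\le1$, every continuous map $\mathbb R^d\to\mathbb R^m$ has at most $\exp(K_mt^{-2m}\log^{m+1}(e/t))$ fibers that together come within $t$ of 99% of Gaussian space, where $K_m$ depends only on $m$. For small $t$, at least $\exp(cm^2/t^2)$ fibers can be necessary.

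## 1 INTRODUCTION

Sparse MoE layers aim to improve prediction by adding experts while evaluating only a few of them at each state (Shazeer et al., 2017). Hard selection makes their gates discontinuous, which has motivated continuous replacements (Wang et al., 2025; Huu et al., 2026). The theory of compatibility optimal transport (COT) shows that a discontinuity need not be costly: when routing boundaries coincide with expert indifference boundaries, first-order boundary regret vanishes (Anonymous, 2026). That work also charges the extra expert calls of a smoothed gate to its compute budget. Together, these observations suggest a converse question. At a fixed budget, are discontinuities *necessary* for a router to keep benefiting from more experts?

Average risk cannot decide this, since a continuous gate can hide its transitions in a set of negligible probability. We therefore ask that the benefit survive a perturbation of fixed Euclidean norm $t$. A standard Gaussian state has norm about $\sqrt d$, so this requirement is weak, especially when $t$ is small.

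A continuous $k$-sparse gate is determined by a continuous map to $\mathbb R^{2k}$. Gromov's waist inequality then supplies one route that lies within distance $O(\sqrt k)$ of most states. At a small radius $t$, however, it only guarantees a fraction of order $t^{2k}$. It leaves open whether the remaining states can be divided robustly among arbitrarily many specialists. The inequality cannot simply be applied again, because those states form an arbitrary subset of Gaussian space.

We answer two questions. ***Does every large set have a waist?*** We prove that it does, after an arbitrarily small thickening and with constants independent of the dimension. ***What does this imply for routing?*** Boundedly many routes lie close to almost all states, so the robust gain of a continuous sparse gate saturates as experts are added.

Contributions. **(1)** A dimension-free waist inequality for thickened sets of positive Gaussian measure, and a covering theorem by boundedly many fibers at every radius (Section 3). **(2)** Its two ingredients: a point-selection theorem for dense families of continuously mapped simplices, and a confinement estimate for Gaussian sheets (Section 4). **(3)** Route collapse for continuous $k$-sparse gates on Gaussian states, and a ceiling on robust gain under Lipschitz costs (Section 5). **(4)** An exact prediction problem in which hard COT routing keeps its gain, while every continuous gate with fixed $k$ loses all but a bounded amount (Section 6).

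## 2 Related Work

Routing boundaries and continuous gates. Huu et al. (2026) study the geometry of top-$k$ ties and smooth them by activating additional experts. ReMoE obtains continuity through ReLU gates (Wang et al., 2025). Anonymous (2026) evaluates both mechanisms through the predictive cost of a forced route. These boundary analyses concern particular rules. Our results cover every continuous gate, including gates computed by arbitrarily large networks.

Waist inequalities and adversarial perturbations. For continuous $f:\mathbb R^d\to\mathbb R^m$ with $m\le d$, some fiber has $t$-neighborhoods of Gaussian measure at least $\Pr\{\chi_m\le t\}$ for all $t$ (Gromov, 2003; Klartag, 2017). Extensions treat manifold targets, convex bodies, and homogeneous spaces (Karasev & Volovikov, 2013; Klartag, 2017; Akopyan et al., 2016). For $m=1$, our covering theorem follows by cutting $f$ at its quantiles and applying Gaussian isoperimetry. Such isoperimetric arguments also underlie adversarial vulnerability bounds for classifiers (Fawzi et al., 2018). Statements about many fibers can change character for $m\ge2$, as Alpert & Guth (2015) show for fiber volumes. To our knowledge, the density and covering theorems are new for every $m\ge2$.

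Point selection and dense hypergraphs. For affine simplices, every dense family contains many members with a common point (Alon et al., 1992, using Živaljević & Vrećica, 1992). For continuous maps, Gromov (2010) proves this for the complete family; see also Dotterrer et al. (2018). Not every affine selection theorem extends to continuous maps (Bárány et al., 2018). We combine Gromov's filling argument with dependent random choice (Fox & Sudakov, 2011). Finding subdivided complexes inside dense hypergraphs follows Long et al. (2022), and our conditional resampling is in the spirit of Szegedy (2014).

## 3 A Waist Inequality for Dense Sets

Setting. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and write $S^t=\{x:\operatorname{dist}(x,S)\le t\}$. Constants $K_m$ depend only on $m$ and may change between occurrences. For $m\ge1$ and $t,p\in(0,1]$, put

$$\Theta_m(t,p)=t^{-2m}\log^{m+1}\frac{e}{pt}.\tag{1}$$

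The main theorem finds a fiber with a large portion near any prescribed set.

**Theorem 1 (Density waist inequality).** *Let $f:\mathbb R^d\to\mathbb R^m$ be continuous, let $t,p\in(0,1]$, and let $A$ be a Borel set with $\gamma(A)\ge p$. Some $y\in\mathbb R^m$ satisfies*

$$\gamma\big((f^{-1}(y)\cap A^t)^t\big)\ge\exp\{-K_m\Theta_m(t,p)\}.\tag{2}$$

The set $A$ need not be convex, connected, or regular. We can therefore apply the theorem repeatedly to the points that earlier fibers have missed (Appendix D).

From one fiber to almost all states. Call a random state $H\in\mathbb R^d$ *admissible* if it is a 1-Lipschitz image of a standard Gaussian vector of any finite dimension. This includes $\gamma$ and all 1-strongly log-concave laws (Caffarelli, 2000). A *$t$-perturbation* is a Borel map $T$ with $|T(h)-h|\le t$ for all $h$.

**Theorem 2 (Boundedly many fibers suffice).** *Let $H$ be admissible, $f:\mathbb R^d\to\mathbb R^m$ continuous, and $t,\delta\in(0,1]$. There are $N\le\exp\{K_m\Theta_m(t,\delta)\}$ values $y_1,\dots,y_N$ such that*

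$$\Pr\big\{\operatorname{dist}\big(H,f^{-1}\{y_1,\dots,y_N\}\big)\le t\big\}\ge1-\delta.\tag{3}$$

*Moreover, some $t$-perturbation $T$ makes $f(T(H))$ a discrete random variable with Shannon entropy at most $K_m\Theta_m(t,1)$.*

The values in Equation (3) are attained exactly, and the bound involves neither $d$ nor the modulus of continuity of $f$. Rapid growth of $N$ as $t\downarrow0$ is unavoidable.

**Proposition 1 (Many fibers can be necessary).** *There is an absolute $c>0$ with the following property. For every $m\ge1$ and $0<t\le10^{-3}$, there are $d$ and a continuous $f:\mathbb R^d\to\mathbb R^m$ for which Equation (3), with $H\sim\gamma$ and $\delta=1/2$, requires $N\ge\exp(cm^2/t^2)$.*

For $m=1$, the two bounds on $\log N$ agree up to logarithmic factors. For $m\ge2$, we do not determine the optimal exponent of $1/t$ between $2$ and $2m$.

## 4 Confinement and Selection

We prove Theorem 1 by constructing a dense family of simplices inside $A^t$ and finding one fiber that meets many of them.

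Gaussian sheets. Let $e_j^0,e_j^1$, $1\le j\le n$, be an orthonormal basis of $\mathbb R^{2n}$. For $u\in[0,n]$, define the unit vector

$$c(u)=\frac1{\sqrt n}\sum_{j=1}^n\big(\cos\theta_j(u)\,e_j^0+\sin\theta_j(u)\,e_j^1\big),\qquad\theta_j(u)=\frac\pi2\min\{1,(u-j+1)_+\}.\tag{4}$$

For $Z\in(\mathbb R^{2n})^{\otimes m}\otimes\mathbb R^d$ and $u\in[0,n]^m$, let $x_Z(u)\in\mathbb R^d$ be the contraction of $Z$ with $c(u_1)\otimes\cdots\otimes c(u_m)$. When $Z$ is standard Gaussian, every $x_Z(u)$ has law $\gamma$, and the $2^m$ corners of this sheet are independent. The whole sheet nevertheless stays near $A$ with a probability that does not decay with $d$ (Appendix B).

**Proposition 2 (Confinement and hitting).** *For $t,p\in(0,1]$, there is an integer $n$ with $\log n\le K_m\log(e/(pt))$ such that, for standard Gaussian $Z$, every Borel $A$ with $\gamma(A)\ge p$, and every closed $S$,*

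$$\Pr\{x_Z([0,n]^m)\subset A^t\}\ge\exp\{-K_m\Theta_m(t,p)\},\tag{5}$$

$$\Pr\{x_Z([0,n]^m)\cap S\ne\emptyset\}\le2n^m\gamma(S^t).\tag{6}$$

Selecting inside a rare family. The event in Equation (5) may be very rare. A fiber that meets many sheets could therefore miss all the confined ones. The next theorem selects within a prescribed family (Appendix C). Write $\Delta^m$ for the simplex of probability vectors $(\lambda_0,\dots,\lambda_m)$.

**Theorem 3 (Topological selection in dense families).** *Let $\pi=\pi_0\otimes\cdots\otimes\pi_m$ be a product of Borel probability measures on Euclidean spaces $V_0,\dots,V_m$. Let $g:\prod_iV_i\times\Delta^m\to\mathbb R^m$ be continuous, and suppose that $g(v,\lambda)$ does not depend on $v_i$ when $\lambda_i=0$. If $\mathcal G$ is Borel with $\pi(\mathcal G)=\alpha>0$, some $y$ satisfies*

$$\pi\{v\in\mathcal G:y\in g(v,\Delta^m)\}\ge(\alpha/2)^{K_m}.\tag{7}$$

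## 5 Predictive Effects of Continuous Sparse Routing

Routes and expert load. A *gate* is a map $w:\mathbb R^d\to\mathbb R^E$, and a *route* is one of its values. A route specifies both the active experts and their weights. A vector is *$k$-sparse* if it has at most $k$ nonzero entries, and a gate is $k$-sparse if all its routes are. Weights may be signed or unnormalized.

**Theorem 4 (Route collapse).** *Let $H$ be admissible, $w$ continuous, $k\ge1$, and $t,\delta\in(0,1]$. There is a list of at most $\exp\{K_k\Theta_{2k}(t,\delta)\}$ $k$-sparse vectors with the following property. With probability at least $1-\delta$, some state within distance $t$ of $H$ either receives a route on the list or activates more than $k$ experts.*

*If $w$ is $k$-sparse, some $t$-perturbation $T$ makes $w(T(H))$ discrete with entropy at most $K_k\Theta_{2k}(t,1)$.*

The first statement applies to continuous gates with a variable number of active experts, such as ReLU gates. For a continuous $k$-sparse gate that never vanishes, it shows that a $t$-perturbation gives some expert a load bounded below independently of $E$. Capacities of order $k/E$ are then exceeded by a factor that grows linearly in $E$.

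Robust predictive risk. Following Anonymous (2026), let $C_v(h)\ge0$ be the conditional risk of forcing route $v$ at state $h$ with the rest of the network frozen. We take $C$ to be jointly Borel. Define

$$R_t(w)=\sup_T\mathbb E\,C_{w(T(H))}(T(H)),\qquad R_{\rm fix}(w)=\inf_{v\in w(\mathbb R^d)}\mathbb E\,C_v(H),\tag{8}$$

where $T$ ranges over $t$-perturbations. The difference $R_{\rm fix}-R_t$ is the benefit of state-dependent routing that survives perturbation.

**Theorem 5 (A ceiling on robust routing gain).** *Let $H$ be admissible and let $w$ be continuous and $k$-sparse. Suppose that $C_v$ is $L$-Lipschitz for every route $v$. For all $t\in(0,1]$,*

$$R_t(w)\ge R_{\rm fix}(w)-K_kL\,t^{-2k}\log^{k+1/2}(e/t).\tag{9}$$

The ceiling is uniform over experts satisfying the Lipschitz bound. It therefore also holds when the experts and the gate are trained jointly.

## 6 An Exact Comparison

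Take $d=E\ge2$, $H\sim\gamma$, and $b_E=\mathbb E\max_iH_i=(1-o(1))\sqrt{2\log E}$. The binary target is always $1$, expert $i$ outputs the logit $h_i-b_E$, and gates take values in the probability simplex. Mixing the logits gives the 1-Lipschitz log loss

$$C_v(h)=\log\big(1+e^{\,b_E-\langle v,h\rangle}\big).\tag{10}$$

Selecting $\arg\max_ih_i$ minimizes this cost at every state and gives uniform loads. It is thus the COT optimum, with zero prices and aligned boundaries.

**Proposition 3 (Hard, dense, and continuous sparse gates).** *In this problem every fixed route has risk at least $b_E$. For $t\in(0,1]$:*

1. *Hard top-1 routing has $R_t\le t+2$. After any $t$-perturbation, every load is at most $E^{-1}\exp(2t\sqrt{\log E})$.*
2. *The dense continuous gate $\operatorname{softmax}(h\log E)$ has $R_t\le t+3$.*
3. *Every continuous $k$-sparse gate has $R_t\ge b_E-K_kt^{-2k}\log^{k+1/2}(e/t)$.*

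Sparsity alone and continuity alone each allow a gain of $(1-o(1))\sqrt{2\log E}$. Imposed together, at fixed $k$ and $t$, they leave a vanishing fraction of it. At small $t$, the classical waist inequality would certify only the loss of a fraction of order $t^{2k}$.

## 7 Conclusion

COT explains when an abrupt change of expert is harmless. For Gaussian states, Lipschitz route costs, and a fixed number of active experts, we have shown that such changes are necessary for the robust gain to grow without bound. The cause is a general property of Gaussian space: boundedly many fibers of any continuous map to $\mathbb R^m$ pass close to almost all of its mass.

The perturbations considered here are adversarial. The constants grow rapidly with $k$, so the bounds describe scaling in $E$ and give no numerical prediction at current model sizes. Whether $\log N=O(m^2/t^2)$ suffices in Theorem 2 at fixed $\delta$ remains open.

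# Appendix

Appendices B and C prove the analytic and topological ingredients, and can be read independently. Appendix D combines them. Appendix E derives the routing results and verifies the examples.

## A Notation and Standard Facts

| Symbol | Meaning |
|---|---|
| $\mathcal D(\xi)$ | Relative entropy of the law of $\xi$ with respect to the standard Gaussian law on its space |
| $P_s\xi$ | The law of $e^{-s}\xi+\sqrt{1-e^{-2s}}\,G$, with $G$ independent and standard Gaussian |
| $\operatorname{osc}_QF$ | $\sup_QF-\inf_QF$ |

We use the chain rule for relative entropy and the following facts. See Bakry et al. (2014, Chapter 5) for (F2) and (F3).

**(F1)** For probability measures $Q,P$ and an event $B$, data processing gives $Q(B)\log(1/P(B))\le\mathrm{KL}(Q\|P)+\log2$.

**(F2)** If $\mathcal D(\xi)<\infty$, then $s\mapsto\mathcal D(P_s\xi)$ is nonincreasing and convex. Its derivative is minus the relative Fisher information, which decreases along the semigroup.

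**(F3)** If $H$ is admissible and $\varphi$ is $L$-Lipschitz, then $\mathbb Ee^{a(\varphi(H)-\mathbb E\varphi(H))}\le e^{a^2L^2/2}$ for all real $a$. In particular, $\operatorname{Var}\varphi(H)\le L^2$.

## B Confinement Proofs

### B.1 Interpolation with bounded entropy

We first construct a path with prescribed marginals whose entropy cost does not depend on its number of steps.

**Lemma 1 (Block resampling).** *Let $\xi$ be a random vector in a Euclidean space with $\mathcal D(\xi)<\infty$. Let $s>0$ and $n\ge2$. There are random vectors $Z_j^0,Z_j^1$, $1\le j\le n$, in the same space, with joint relative entropy at most $(1+1/s)\mathcal D(\xi)$, such that*

$$n^{-1/2}(Z_1^1+\cdots+Z_l^1+Z_{l+1}^0+\cdots+Z_n^0)\sim P_s\xi\qquad(0\le l\le n).$$

*Proof.* Put $D(r)=\mathcal D(P_r\xi)$, and let $\rho_r$ be the density of $P_r\xi$ relative to the Gaussian law. Let $\mu$ be the law on $n$ blocks with relative density $\rho_s(n^{-1/2}\sum_jz_j)$. Its normalized sum has law $P_s\xi$, and its relative entropy is $D(s)$.

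Define $a$ by $e^{-2a}=1-1/n$, so that $a\le1/n$. Integrating out block $l$ leaves the relative density $\rho_{s+a}((n-1)^{-1/2}\sum_{j\ne l}z_j)$. By the chain rule and (F2), the expected conditional relative entropy of one block given the others is

$$D(s)-D(s+a)\le\frac as\,D(0)\le\frac{D(0)}{ns}.$$

Draw $(Z_1^0,\dots,Z_n^0)\sim\mu$. For $l=1,\dots,n$, draw $Z_l^1$ from the conditional law under $\mu$ of block $l$, given that the other blocks equal $Z_1^1,\dots,Z_{l-1}^1,Z_{l+1}^0,\dots,Z_n^0$. Each update preserves $\mu$, which proves the claim about the sums. The chain rule bounds the joint relative entropy by $D(s)+nD(0)/(ns)\le(1+1/s)D(0)$. □

### B.2 Oscillation on small cubes

Divide $[0,n]^m$ into its $n^m$ unit cubes.

**Lemma 2 (Dimension-free oscillation).** *There is $M=M(m)\ge1$ such that, for standard Gaussian $Z$, Lipschitz $\varphi:\mathbb R^d\to\mathbb R$, $q\ge2m$, and each unit cube $Q$,*

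$$\mathbb E\big(\operatorname{osc}_Q\varphi\circ x_Z\big)^q\le\big(M\sqrt{q/n}\big)^q\int|\nabla\varphi|^q\,d\gamma.$$

*Proof.* Between integers, $c'(u)$ is orthogonal to $c(u)$ and has norm $\pi/(2\sqrt n)$. Hence, for $u$ in the interior of $Q$, the vectors $x_Z(u),\partial_1x_Z(u),\dots,\partial_mx_Z(u)$ are independent centered Gaussians. The first has covariance $I$ and the others have covariance $\pi^2I/(4n)$.

Put $F=\varphi\circ x_Z$. Since $\varphi$ is almost surely differentiable at $x_Z(u)$,

$$\mathbb E|\nabla F(u)|^q=\Big(\frac{\pi}{2\sqrt n}\Big)^q\,\mathbb E\chi_m^q\int|\nabla\varphi|^q\,d\gamma.$$

Morrey's inequality on the unit cube gives $\operatorname{osc}_QF\le K_m\|\nabla F\|_{L^{2m}(Q)}\le K_m\|\nabla F\|_{L^q(Q)}$. Take $q$th powers and expectations, and use $\mathbb E\chi_m^q\le(m+q)^{q/2}\le(2q)^{q/2}$. □

### B.3 Confining the sheet

*Proof of Proposition 2.* Let $\Lambda=\log(e/(pt))$, and let $\beta\ge1$ be a constant to be chosen in terms of $m$. Set

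$$s=\frac{t^2}{\beta\Lambda},\qquad D_*=(1+1/s)^m\log\frac1p,\qquad q=\lceil4D_*\rceil+4m,\qquad n=\big\lceil(2eM\sqrt q/t)^4\big\rceil.$$

Then, with $K_m$ independent of $\beta$,

$$\frac{2M\sqrt{q/n}}t\le e^{-1}n^{-1/4},\qquad\log(n+1)\le K_m(\Lambda+\log\beta).\tag{11}$$

*An auxiliary law.* Let $\xi_0$ have law $\gamma(\cdot\mid A)$, so that $\mathcal D(\xi_0)\le\log(1/p)$. Given $\xi_{i-1}$, apply Lemma 1 and assemble its output as

$$\xi_i=\sum_j(e_j^0\otimes Z_j^0+e_j^1\otimes Z_j^1).$$

For every integer $l\in[0,n]$, contracting the new factor with $c(l)$ gives the law $P_s\xi_{i-1}$. Contraction with a unit tensor commutes with $P_s$. Hence the law $\mathbb Q$ of $\xi_m$ has relative entropy at most $D_*$. Under $Z\sim\mathbb Q$, the point $x_Z(u)$ has law $P_{ms}\xi_0$ for every integer grid point $u$.

*Grid points stay near $A$.* Put $\varphi=\operatorname{dist}(\cdot,A)$. We use the rotation argument of Maurey and Pisier (Pisier, 1986). For independent $X,G\sim\gamma$, let $X_\theta=X\cos\theta+G\sin\theta$. Its derivative $\dot X_\theta$ is standard Gaussian and independent of $X_\theta$. Applying Jensen's inequality to

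$$\varphi(X_\theta)-\varphi(X)=\int_0^\theta\langle\nabla\varphi(X_r),\dot X_r\rangle\,dr$$

gives $\mathbb Ee^{a(\varphi(X_\theta)-\varphi(X))}\le e^{a^2\theta^2/2}$.

Choose $\theta\in(0,\pi/2)$ with $\cos\theta=e^{-ms}$. Since $\cos\theta\le e^{-\theta^2/2}$, we have $\theta^2\le2ms$. Conditioning on $X\in A$, where $\varphi(X)=0$, shows that each grid point satisfies

$$\mathbb Q\{\varphi(x_Z(u))>t/2\}\le p^{-1}e^{-t^2/(16ms)}=p^{-1}e^{-\beta\Lambda/(16m)}.$$

By Equation (11), we can fix $\beta=\beta(m)$ so that the sum over all $(n+1)^m$ grid points is at most $1/4$. With this choice, $D_*\le K_m\Theta_m(t,p)$ and $\log n\le K_m\Lambda$.

*The cubes stay near $A$.* Let $B$ be the event that $\operatorname{osc}_Q\varphi\circ x_Z>t/2$ for some unit cube $Q$. Under the Gaussian law, Lemma 2, Markov's inequality, and Equation (11) give

$$\Pr(B)\le n^me^{-q}n^{-q/4}\le e^{-q}.$$

By (F1), $\mathbb Q(B)\le(D_*+\log2)/q\le1/4$. Thus the sheet lies in $A^t$ with $\mathbb Q$-probability at least $1/2$. A second use of (F1) bounds the Gaussian probability of this event below by $e^{-2D_*}/4$. This proves Equation (5).

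*Hitting a closed set.* For nonempty closed $S$, let $\psi=(1-\operatorname{dist}(\cdot,S)/t)_+$. Then $|\nabla\psi|\le t^{-1}\mathbf 1_{S^t}$ almost everywhere. If $x_Z(Q)$ meets $S$, then either a fixed corner of $Q$ maps into $S^t$, or $\operatorname{osc}_Q\psi\circ x_Z\ge1$. The first event has probability $\gamma(S^t)$. By Lemma 2 and Equation (11), the second has probability at most $\gamma(S^t)$. Summing over the cubes proves Equation (6). □

## C Selection Proofs

We first treat finite sets $V_0,\dots,V_m$. The hypothesis of Theorem 3 then says that $g$ is a continuous map on their join $\mathcal J$. This is the simplicial complex whose faces contain at most one vertex from each $V_i$.

### C.1 Overlap for randomly labelled simplices

For $0\le j\le m$, a *labelled $j$-simplex* $\sigma$ assigns a label $\sigma_I\in V_{|I|-1}$ to each nonempty $I\subset\{0,\dots,j\}$. Let $\mathcal X_j$ be the finite set of these objects, and let $\mathcal X_{-1}$ consist of the empty labelling. A face $\sigma|_I$ is obtained by restricting to subsets of $I$ and renumbering in increasing order.

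A *flag* is a chain $I_0\subset\cdots\subset I_j$ with $|I_i|=i+1$. Its labels span a $j$-simplex of $\mathcal J$. Let $g(\sigma)$ be the union of the images of these simplices over all flags.

A *labelling rule* consists of a law $Q_0$ on $V_0$ and kernels $Q_1,\dots,Q_m$. The kernel $Q_j$ draws the label of a set of size $j+1$ given the labels of its proper nonempty subsets. Labels are drawn in order of increasing size, with fresh randomness for each set. This defines laws $\mathbb P_j$ on $\mathcal X_j$. Every $i$-dimensional face of a sample from $\mathbb P_j$ has law $\mathbb P_i$.

The next lemma adapts the filling argument of Gromov (2010).

**Lemma 3 (Overlap).** *There is $c_m>0$, depending only on $m$, such that for every labelling rule and every continuous $g:\mathcal J\to\mathbb R^m$, some $y$ satisfies $\mathbb P_m\{y\in g(\sigma)\}\ge c_m$.*

*Proof.* Fix a periodic triangulation of $\mathbb R^m$. Write $\tau'\succ\tau$ if $\tau$ is a facet of $\tau'$, and let $\ell=\ell(m)\ge1$ bound the number of such $\tau'$ for each $\tau$. Put $c=c_m=\frac12(3\ell)^{-m}$. Suppose that every point is covered with probability less than $c$.

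Attach to each label in $V_0$ an independent uniform tag from a large finite set, ignored by $g$ and by the other kernels. Covering probabilities do not change. We may thus assume that a random labelled simplex has two equal vertex labels with probability at most $c$.

Use chains and cochains over $\mathbb F_2$, with coboundary $\mathsf d$. For a $j$-cochain $z$ on $\mathcal X$, put $\|z\|=\mathbb P_j\{z=1\}$.

*Step 1: small cochains have small fillings.* We construct random cones $\Gamma:\mathcal X_{j-1}\to\mathcal X_j$ for $j=0,\dots,m$ in turn. The cone $\Gamma\sigma$ has apex index $0$ and opposite face $\sigma$. For each proper face of $\sigma$, including the empty one, the corresponding face of $\Gamma\sigma$ through the apex is the cone already constructed on it. The one remaining label is drawn from $Q_j$, with fresh randomness for each $\sigma$.

Every realization satisfies $\partial\Gamma\sigma=\sigma+\Gamma\partial\sigma$. Therefore

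$$a=\Gamma^*\mathsf da+\mathsf d\Gamma^*a\qquad\text{for cochains of degree }0,\dots,m-1.\tag{12}$$

Let $z$ be a cocycle of degree $1\le j<m$ or a coboundary of degree $j=m$. Equation (12) gives $z=\mathsf d\Gamma^*z$ in both cases.

If $\sigma$ has distinct vertex labels, then its faces are distinct. The new labels of $\Gamma\sigma$ are then drawn exactly as under $\mathbb P_j$, conditional on the base $\sigma$. Hence $\mathbb E\|\Gamma^*z\|\le\|z\|+c$. Choosing a realization gives a cochain $a$ with

$$\mathsf da=z,\qquad\|a\|\le\|z\|+c,\qquad a=0\text{ if }z=0.\tag{13}$$

*Step 2: pulling back the target.* There are finitely many images $g(\sigma)$, all compact. Every point has a neighborhood that meets only the images containing that point. By compactness, there is $r>0$ such that every set of diameter at most $r$ meets $g(\sigma)$ with $\mathbb P_m$-probability less than $c$. The same holds for each $\mathbb P_j$, since the image of a face lies in the image of the simplex.

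Rescale the triangulation to have mesh at most $r/3$, and take a simplicial approximation of $g$ on a subdivision of $\mathcal J$. Define a chain map $\phi$ by sending a labelled simplex to the sum of its flag simplices, subdividing, and applying the approximation. It sends vertices to vertices.

For a target $j$-simplex $\tau$, let $F(\tau)=\phi^*\mathbf 1_\tau$. If $F(\tau)(\sigma)=1$, then $g(\sigma)$ comes within $r/3$ of $\tau$. Consequently only finitely many $F(\tau)$ are nonzero, and

$$\|F(\tau)\|<c,\qquad\mathsf dF(\tau)=\sum_{\tau'\succ\tau}F(\tau'),\qquad\sum_{\dim\tau=0}F(\tau)=1.\tag{14}$$

*Step 3: descending through the dimensions.* For $\dim\tau=m,m-1,\dots,0$, define

$$z(\tau)=F(\tau)+\sum_{\tau'\succ\tau}a(\tau').$$

When $\dim\tau\ge1$, let $a(\tau)$ be a filling of $z(\tau)$ from Equation (13). We check that it exists. If $\dim\tau=m$, then $\mathbf 1_\tau$ is a coboundary because $\mathbb R^m$ is contractible, so $z(\tau)=F(\tau)$ is one too. If $\dim\tau<m$, then

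$$\mathsf dz(\tau)=\sum_{\tau'\succ\tau}\big(F(\tau')+z(\tau')\big)=\sum_{\tau''\succ\tau'\succ\tau}a(\tau'')=0,$$

since each $\tau''$ occurs twice.

By downward induction, $\|z(\tau)\|\le c(3\ell)^{m-\dim\tau}$, and only finitely many of these cochains are nonzero. For a vertex $\tau$, the cochain $z(\tau)$ is a $0$-cocycle. It is constant because any two elements of $\mathcal X_0$ span an edge. Its norm is at most $1/2$, so it vanishes.

Now sum $z(\tau)$ over all vertices $\tau$. Each edge term $a(\tau')$ occurs twice, so Equation (14) gives $0=1$. This contradiction proves the lemma. □

### C.2 A labelling rule supported on a dense family

We now choose a rule whose flags all lie in $\mathcal G$ but remain spread out relative to $\pi$.

*Proof of Theorem 3 for finite supports.* Let $\nu=\pi(\cdot\mid\mathcal G)$ and $h=\mathrm{KL}(\nu\|\pi)=\log(1/\alpha)$. Let $W=(W_1,\dots,W_m)$ be the last $m$ coordinates of a sample from $\nu$. We define a rule for each value of $W$.

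Let $Q_0^W$ be the conditional law under $\nu$ of coordinate $0$ given $W$. Suppose $Q_0^W,\dots,Q_{j-1}^W$ are defined. Sample $W$, and use these kernels to label all proper nonempty subsets of $\{0,\dots,j\}$. Call the resulting collection $B_j$. Under this joint law, set

$$Q_j^w(\cdot\mid b)=\operatorname{Law}\big(W_j\mid B_j=b,\ W_{j+1}=w_{j+1},\dots,W_m=w_m\big),\tag{15}$$

with an arbitrary choice on null events.

*Every flag lies in $\mathcal G$.* Sample $W$, and then sample $\sigma\in\mathcal X_m$ from its rule. We claim that for every flag and every $j$,

$$(\sigma_{I_0},\dots,\sigma_{I_j},W_{j+1},\dots,W_m)\sim\nu.$$

For $j=0$ this is the definition of $Q_0^W$. For the inductive step, let $B$ collect the labels of the proper nonempty subsets of $I_j$. By Equation (15), $(B,\sigma_{I_j},W_{>j})$ has the same law as $(B,W_j,W_{>j})$. Since $B$ contains $\sigma_{I_0},\dots,\sigma_{I_{j-1}}$, the claim follows. Taking $j=m$ shows that all flags lie in $\mathcal G$ almost surely, for each value of $W$ of positive probability.

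*The labels are spread out.* Put $h_0=\mathbb E\,\mathrm{KL}(Q_0^W\|\pi_0)$ and $h_j=\mathbb E\,\mathrm{KL}(Q_j^W(\cdot\mid B_j)\|\pi_j)$. The chain rule for $\nu$ gives $h_0\le h$.

For $j\ge1$, compare the law of $(W,B_j)$ with the product measure that gives law $\pi_i$ to every $V_i$-valued coordinate. Expand this relative entropy in two orders. If $B_j$ and $W_{>j}$ come first and $W_j$ comes next, then $h_j$ is one of the nonnegative terms. If $W$ comes first and the labels follow by size, we obtain an upper bound on the total. Thus

$$h_j\le h+\sum_{i<j}\binom{j+1}{i+1}h_i,$$

and so $h_j\le K_mh$ for all $j\le m$.

Given $W$, the relative entropy of $\sigma$ with respect to $\bigotimes_I\pi_{|I|-1}$ has mean $\sum_j\binom{m+1}{j+1}h_j\le K_mh$. Fix a value of $W$ of positive probability at which it is at most $K_mh$.

*Selection.* Apply Lemma 3 to this rule. There are $(m+1)!$ flags, so some fixed flag covers the resulting point $y$ with probability at least $c'=c_m/(m+1)!$. The law of its labels has relative entropy at most $K_mh$ with respect to $\pi$. It gives mass at least $c'$ to

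$$\mathcal G_y=\{v\in\mathcal G:y\in g(v,\Delta^m)\}.$$

By (F1), $\log(1/\pi(\mathcal G_y))\le(K_mh+\log2)/c'$, which gives Equation (7). □

*Proof of Theorem 3 in general.* Choose a compact $\mathcal K\subset\mathcal G$ with $\pi(\mathcal K)\ge\alpha/2$. For each integer $r\ge1$, round each factor $V_i$ separately to a finite set. Do this so that the resulting Borel map $v\mapsto v^{(r)}$ satisfies $|v^{(r)}-v|\le1/r$ whenever $|v|\le r$.

For large $r$, the rounded tuples within $1/r$ of $\mathcal K$ have mass at least $\alpha/2$. The finite case gives points $y_r$ such that

$$\pi\{v:\operatorname{dist}(v^{(r)},\mathcal K)\le1/r,\ y_r\in g(v^{(r)},\Delta^m)\}\ge(\alpha/4)^{K_m}.$$

The points $y_r$ are bounded, so a subsequence converges to some $y$. The set of $v$ lying in infinitely many of these events along the subsequence has measure at least $(\alpha/4)^{K_m}\ge(\alpha/2)^{2K_m}$. By continuity and compactness, each such $v$ lies in $\mathcal K$ and satisfies $y\in g(v,\Delta^m)$. □

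## D Density Waist and Covering Proofs

*Proof of Theorem 1.* Take $n$ from Proposition 2 and let $Z$ be standard Gaussian. Split $Z$ into independent components $Z^b$, $b\in\{0,1\}^m$, according to the superscripts of the basis vectors in its $m$ tensor factors. Put $v_0=Z^{(0,\dots,0)}$. For $i\ge1$, let $v_i$ collect those $Z^b$ for which the last nonzero entry of $b$ is in position $i$. Then $v_0,\dots,v_m$ are independent and together determine $Z$. Define

$$g(v,\lambda)=f\big(x_Z(u(\lambda))\big),\qquad u_i(\lambda)=n\min\{1,m\lambda_i\}\quad(1\le i\le m).$$

We verify the hypothesis of Theorem 3.

- If $\lambda_i=0$ with $i\ge1$, then $u_i=0$. Since $c(0)$ involves only the vectors $e_j^0$, no component with $b_i=1$ is used. Hence $g$ does not depend on $v_i$.
- If $\lambda_0=0$, then some $\lambda_i\ge1/m$, so $u_i=n$. Since $c(n)$ involves only the vectors $e_j^1$, the map $g$ does not depend on $v_0$.

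Let $\mathcal G$ be the closed set of $Z$ whose sheet lies in $A^t$. By Equation (5), its measure $\alpha$ is at least $\exp\{-K_m\Theta_m(t,p)\}$. Take $y$ from Theorem 3 and put $S=f^{-1}(y)\cap A^t$. Every sheet counted in Equation (7) meets $S$. Equation (6) therefore gives

$$2n^m\gamma(S^t)\ge(\alpha/2)^{K_m}.$$

Since $\log n\le K_m\Theta_m(t,p)$ and $\Theta_m\ge1$, Equation (2) follows. □

*Proof of Theorem 2.* First let $H\sim\gamma$, and put $r=t/4$. Choose fibers successively, and let $F$ be the union of those chosen so far, initially empty. Stop when $A=\mathbb R^d\setminus F^t$ has measure at most $\delta$.

Otherwise, apply Theorem 1 to $A$ with radius $r$ and $p=\delta$. It gives $y$ such that $(f^{-1}(y)\cap A^r)^r$ has measure at least $\eta=\exp\{-K_m\Theta_m(r,\delta)\}$. This set lies within $r$ of the new fiber and at distance at least $2r$ from $F$. Adding the fiber therefore increases $\gamma(F^r)$ by at least $\eta$. The process stops after at most $1/\eta$ steps, and $\Theta_m(t/4,\delta)\le K_m\Theta_m(t,\delta)$.

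If $H=\Psi(G)$ with $\Psi$ 1-Lipschitz and $G$ standard Gaussian, apply this result to $f\circ\Psi$. Any point within $t$ of $G$ maps to a point within $t$ of $H$. This proves Equation (3).

For the entropy bound, concatenate the lists obtained for $\delta=2^{-j}$, $j\ge1$. Let $T(h)$ be the lexicographically first nearest point of the first listed fiber within distance $t$ of $h$. Set $T(h)=h$ if there is no such fiber, an event of probability zero.

Let $J$ be the index of the list used. Then $\Pr\{J>j\}\le2^{-j}$, so $\mathbb EJ\le2$ and $J$ has entropy at most $2\log2$. The entropy of $f(T(H))$ is consequently at most

$$2\log2+\sum_{j\ge1}2^{1-j}K_m\Theta_m(t,2^{-j})\le K_m\Theta_m(t,1).\qquad\square$$

## E Routing Proofs and Examples

### E.1 Route collapse and predictive risk

*Proof of Theorem 4.* Let $\Pi$ be the $2k\times E$ Vandermonde matrix with entries $\Pi_{ri}=i^{\,r-1}$. Any set of at most $2k$ columns is linearly independent, so $\Pi$ is injective on $k$-sparse vectors.

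Apply Theorem 2 to $f=\Pi w$. For each resulting $y_j$, put its $k$-sparse preimage under $\Pi$ on the list, if there is one. A state in $f^{-1}(y_j)$ either receives this route or activates more than $k$ experts. If $w$ is $k$-sparse, then $f$ determines $w$, and the entropy bound transfers. □

*Proof of Theorem 5.* We use the standard bound on selection bias in terms of entropy (Russo & Zou, 2016). Take $T$ from Theorem 4. Put $V=w(T(H))$ and $p_v=\Pr\{V=v\}$. For $p_v>0$ and $a>0$, Jensen's inequality and (F3) give

$$a\,\mathbb E\big[\mathbb EC_v(H)-C_v(H)\mid V=v\big]\le\log(1/p_v)+a^2L^2/2.$$

Optimizing over $a$ and using $|T(H)-H|\le t$ yields

$$\mathbb E[C_v(T(H))\mid V=v]\ge R_{\rm fix}(w)-Lt-L\sqrt{2\log(1/p_v)}.$$

Averaging over $v$ and using concavity of the square root gives

$$R_t(w)\ge R_{\rm fix}(w)-Lt-L\sqrt{2K_k\Theta_{2k}(t,1)}.$$

Since $\sqrt{\Theta_{2k}(t,1)}=t^{-2k}\log^{k+1/2}(e/t)\ge t$, this proves Equation (9). □

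### E.2 The two examples

Both examples use one identity. Let $G$ be standard Gaussian in $\mathbb R^D$, $D\ge2$, and put $G_*=\max_iG_i$. Shifting the first coordinate by $a\in\mathbb R$ and using symmetry gives

$$\Pr\{G_1\ge\max_{j>1}G_j+a\}=D^{-1}\,\mathbb Ee^{-aG_*-a^2/2}.\tag{16}$$

We also use $\mathbb EG_*\le\sqrt{2\log D}$.

*Proof of Proposition 3.* Since $C_v(h)\ge b_E-\langle v,h\rangle$, every fixed route has risk at least $b_E$. Part 3 now follows from Theorem 5.

A $t$-perturbation lowers the maximum coordinate by at most $t$. The perturbed cost of hard routing is thus at most $\log2+t+(b_E-\max_iH_i)_+$. By (F3), its mean is at most $t+2$.

Expert $1$ can be selected after perturbation only if $H_1\ge\max_{j>1}H_j-\sqrt2\,t$. By Equation (16) and (F3), this event has probability at most $E^{-1}e^{\sqrt2\,tb_E}\le E^{-1}e^{2t\sqrt{\log E}}$. This proves part 1.

Softmax at inverse temperature $\log E$ maximizes $\langle v,h\rangle$ plus the entropy of $v$ divided by $\log E$. Hence $\langle w(h),h\rangle\ge\max_ih_i-1$. The same cost estimate then proves part 2. □

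*Proof of Proposition 1.* Put $D=\lfloor\exp(m/(200t)^2)\rfloor$ and $a=1/(100\sqrt{\log D})$. Then $\log D\ge24$ and $t\le a\sqrt m/2$. Split $x\in\mathbb R^{mD}$ into $m$ blocks of length $D$, and define the continuous map

$$f_b(x)=\sum_{i=1}^Di\,\min\Big\{1,\ \frac{(x_{b,i}-\max_{j\ne i}x_{b,j})_+}{a}\Big\},\qquad1\le b\le m.$$

Let $I_b$ be the index of the largest coordinate of $H$ in block $b$. These indices are independent and uniform.

Call a block *clear* if its two largest coordinates differ by at least $3a$. By Equation (16) and Jensen's inequality, a block fails to be clear with probability at most $3a\sqrt{2\log D}+9a^2/2\le1/16$. By Markov's inequality, at most $m/4$ blocks fail with probability at least $3/4$.

If $|x-H|\le t$, at most $m/4$ blocks move by more than $a$. In a clear block that moves by at most $a$, the leading gap remains at least $a$, so $f_b(x)=I_b$. On the preceding event, $f(x)$ therefore agrees with $(I_1,\dots,I_m)$ in at least $m/2$ positions, for every such $x$.

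A fixed $y$ has this many agreements with probability at most $2^mD^{-m/2}$. Covering probability $1/2$ thus requires $N\ge\frac14(D/4)^{m/2}$. Since $\log D\ge24$, this is at least $\exp(cm^2/t^2)$ for an absolute $c>0$. □
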